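# A CRITERION FOR STRONG CONVERGENCE OF ANCHORED FRUGAL SCHEMES, WITH APPLICATIONS TO EQUILIBRIUM, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative schemes with constant real coefficients and finite memory which evaluate each of finitely many nonexpansive mappings once per step. Under two nondegeneracy conditions on the coefficients, we prove that the following are equivalent: the anchored (Halpern) version, with weights satisfying Lions' condition, converges strongly on every solvable instance in every Hilbert space; the scheme itself has at most one periodic point whenever the mappings are strict contractions of a Euclidean space. The iteration mapping need not be nonexpansive in any norm, and no Lyapunov function is assumed. For consistent schemes with this property, applied to averaged mappings with a common fixed point, any contraction may replace the anchor and the weights need only satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$. As an application we find the exact range of constant inertia for an inertial version of a scheme of Shang and Su.

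AMS Mathematics Subject Classification: 47H09; 47H05; 47J25.

*Key words and phrases*: Nonexpansive mapping; Halpern iteration; viscosity approximation; frugal scheme; variational inequality; equilibrium problem

## 1. Introduction

Throughout, $H$ is a real Hilbert space. A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if its Lipschitz constant is less than $1$. It is *averaged* if $S=(1-\theta)I+\theta S'$ with $S'$ nonexpansive and $0<\theta<1$. Its fixed point set is $F(S)$.

Let $C\subset H$ be nonempty, closed and convex. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. For such a mapping and a bifunction $F:C\times C\to\mathbf R$, put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$

Takahashi and Toyoda [20] proved weak convergence of
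$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(x_n-\lambda_nAx_n),\tag{1.1}$$
where $P_C$ is the metric projection. Iiduka and Takahashi [10] reached strong convergence by using Halpern's anchor [9]. Takahashi and Takahashi [19] did so for equilibrium problems by using Moudafi's viscosity term [14]. Shang and Su [17] added this term and the resolvent $T_r$ of $F$ to (1.1):
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_C(I-\lambda_nA)T_{r_n}x_n.\tag{1.2}$$
Under suitable conditions on the other parameters, they obtained strong convergence for every contraction $f$ when
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty.\tag{1.3}$$

Many theorems follow this pattern, each with its own proof. We ask whether there is a general law behind them: *which schemes become strongly convergent when an anchor is added?*

A *frugal scheme* (the term is from Ryu [16]) consists of real matrices $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ of sizes $k\times k$, $k\times m$, $m\times k$, $m\times m$, with $\mathsf D$ strictly lower triangular. Given $S_1,\dots,S_m:H\to H$, it defines $W:H^k\to H^k$ by
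$$x=\mathsf CX+\mathsf Dy,\qquad y_j=S_jx_j\quad(1\le j\le m),\qquad WX=\mathsf AX+\mathsf By.\tag{1.4}$$
We call $x$ the *input* and $y=Sx$ the *output* of the state $X$. Negative coefficients and memory are allowed. Resolvents, projections and inverse-strongly monotone mappings are linear combinations of $I$ and a nonexpansive mapping, so they fit this form. The *anchored scheme* is
$$X_{n+1}=\alpha_nU+(1-\alpha_n)WX_n,\qquad U,X_1\in H^k.\tag{1.5}$$
We use the condition of Lions [13], which holds for $\alpha_n=(n+1)^{-a}$ with $0<a<1$:
$$0<\alpha_n<1,\qquad\alpha_n\to0,\qquad 1/\alpha_{n+1}-1/\alpha_n\to0.\tag{1.6}$$

In this paper we answer the question for the frugal schemes that are *admissible* in the sense of Section 2. Under (1.6), the iteration (1.5) converges strongly for all nonexpansive data with $F(W)\ne\emptyset$ exactly when $W$ has at most one periodic point for all contractions of Euclidean spaces (Theorem 3.1). For consistent schemes with this property and averaged mappings with a common fixed point, Theorem 3.2 allows any contraction $f$ and needs only (1.3). Section 4 shows that Theorem 3.1 fails for $\alpha_n=1/(n+1)$, and that weak convergence need not pass to strong convergence when a mapping is evaluated several times per step.

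The classical theorems [9, 13, 18, 22] apply when $W$ is nonexpansive. For particular classes of splitting methods, averagedness is characterized in [1] and the existence of quadratic Lyapunov inequalities in [21]. Neither property is assumed here.

Our tool is a multiplier of the kind used by Zames and Falb [23] and applied to algorithms in [12]. Steps 1 and 2 of the proof of Theorem 3.1 adapt the duality argument of Kharitenko and Scherer [11], who treat one slope-restricted nonlinearity; see also the symmetrization of cycles in [8]. The main new point is that such multipliers control the anchored iteration even when the scheme has no stability margin. Goujaud, Dieuleveut and Taylor [7] ask whether a method that fails to converge on one instance must cycle on another. The equivalence of (a) and (b) in Theorem 3.1 proves the analogous statement for admissible schemes and contractions, a second fixed point being counted as a cycle.

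## 2. Preliminaries

We use the following facts from [2].

- A Lipschitz mapping from a subset of $H$ to $H$ extends to $H$ with the same constant (Kirszbraun).
- If $S$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.
- $S$ is averaged if and only if $x\mapsto(Sx,\sqrt\kappa(x-Sx))$ is nonexpansive for some $\kappa>0$.
- Compositions of averaged mappings are averaged, and so are $P_C$ and $I-\lambda A$ for $0<\lambda<2\alpha$.

**Lemma 2.1** [4]. *Suppose that $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, $F(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$, for all $x,y,z\in C$. For $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ with $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is averaged and $F(T_r)=EP(F)$.*

The *transfer function* of (1.4) is
$$G(\zeta)=\mathsf D+\zeta\,\mathsf C(I-\zeta\mathsf A)^{-1}\mathsf B.$$
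The scheme is **admissible** if $\mathsf A$ has spectral radius less than $1$ and $G(1)$ is irreducible. The latter means that for each nonempty proper $J\subset\{1,\dots,m\}$ there are $i\in J$ and $j\notin J$ with $G_{ij}(1)\ne0$. We then put $K=\mathsf C(I-\mathsf A)^{-1}$ and $R=(I-\mathsf A)^{-1}\mathsf B$, so that $G'(1)=KR$.

The scheme is *affine* if all rows of $(\mathsf A\ \mathsf B)$ and $(\mathsf C\ \mathsf D)$ sum to $1$. In that case $R\mathbf1=\mathbf1$ and $G(1)\mathbf1=\mathbf1$, where $\mathbf1$ denotes a vector of ones.

Unless stated otherwise, sequences are indexed by $n\ge1$ and extended by zero. Power series act on them by convolution, written $*$. The letter $c$ denotes positive constants which may change from line to line.

Let $\mathcal P$ be the class of functions
$$d(\zeta)=a\Big(1-\sum_{h\ge1}p_h\zeta^h\Big),\qquad a>0,\quad p_h\ge0,\quad\sum_hp_h\le1,\quad p_h\ge\sum_{l\ge1}p_lp_{l+h}.\tag{2.1}$$
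By induction, the Taylor coefficients of $1/d$ lie in $[0,1/a]$. They are summable if $d(1)>0$.

Since $\operatorname{Re}d>0$ in the open unit disc, $1/d$ belongs to the Hardy space $H^{1/2}$. A function in $H^{1/2}$ with bounded boundary values obeys the same bound in the disc [5, Chapters 2 and 3]. We refer to these two facts as the *maximum principle*.

Let $\mathcal D$ be the class of functions $D(\omega)=\nu_0-\sum_{h\ge1}\nu_h\cos h\omega$ with $\nu_0>0$, $\nu_h\ge0$ and $\sum_{h\ge1}\nu_h\le\nu_0$. The next lemma is a form of the Wiener–Hopf factorization [6].

**Lemma 2.2.** *$D\in\mathcal D$ if and only if $D(\omega)=|d(e^{i\omega})|^2$ for some $d\in\mathcal P$. In that case $|1-\zeta^h|\le c|d(\zeta)|$ on the closed disc for some $h\ge1$.*

*Proof.* The last condition in (2.1) says exactly that the nonconstant Fourier coefficients of $|d|^2$ are nonpositive. This gives one implication.

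Conversely, let $\nu_0=1$ and put $D_s=1-s\sum\nu_h\cos h\omega$ for $0<s<1$. The Fourier coefficients $c_h$ of $-\log D_s$ are nonnegative and summable. Put $\delta_s(\zeta)=\exp(-\sum_{h\ge1}c_h\zeta^h)$. The coefficients $u_l$ of $1/\delta_s$ are nonnegative, and $\delta_s(\zeta)=e^{c_0}D_s/\delta_s(1/\zeta)$ on the circle. Hence
$$\delta_s=1-\sum_hp_h^s\zeta^h,\qquad p_h^s=\tfrac12se^{c_0}\sum_{l\ge0}\nu_{h+l}u_l\ge0.$$
As $\delta_s(1)>0$, we have $\sum_hp^s_h<1$. Thus $u_l\le1$ and $e^{c_0}=1+\sum(p^s_h)^2\le2$, so that $p_h^s\le\sum_{l\ge h}\nu_l$. Along some sequence $s\to1$, therefore, $p^s$ converges uniformly, and hence in $\ell^2$. A multiple of the limit of $\delta_s$ is the required $d$.

Finally, $1-\cos h\omega\le cD(\omega)$ for some $h$, and the maximum principle applies. □

A **multiplier** of an admissible scheme is a matrix $\Delta=\operatorname{diag}(d_1,\dots,d_m)$, $d_j\in\mathcal P$, such that
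$$\|\Delta(\zeta)G(\zeta)y\|\le\|\Delta(\zeta)y\|\qquad(|\zeta|=1,\ y\in\mathbf C^m).\tag{2.2}$$
By the maximum principle, $\Gamma=\Delta G\Delta^{-1}$ then has norm at most $1$ in the disc, so (2.2) holds for $|\zeta|\le1$.

For a positive vector $\mu$, write $\langle y,y'\rangle_\mu=\sum\mu_j\langle y_j,y_j'\rangle$. Put $\mu_j(s)=s^{2j/m}d_j(s)^2/d_1(s)^2$.

**Lemma 2.3.** *Let an admissible scheme have a multiplier. Then the ratios $d_i(s)/d_j(s)$ are bounded on $[0,1)$. Fix a cluster point $\mu$ of $\mu(s)$ as $s\uparrow1$. For $y\in H^m$ the following hold.*

(1) *$\|G(s)y\|_{\mu(s)}\le s^{1/m}\|y\|_{\mu(s)}$ for $0<s<1$, and $\|G(1)y\|_\mu\le\|y\|_\mu$.*

(2) *If $\|(G(1)y)_j\|=\|y_j\|$ for all $j$, then $\langle G'(1)y,G(1)y\rangle_\mu\ge\|y\|_\mu^2/m$.*

(3) *For $|\zeta|=1$, the matrix $G(\zeta)$ maps $\ker\Delta(\zeta)$ into itself and does not increase $\|\cdot\|_\mu$ there.*

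*Proof.* The bound on the ratios follows from $|\Gamma_{ij}(s)|\le1$ and irreducibility. In particular $\mu$ is positive.

(1) Since $\Gamma(0)$ is strictly lower triangular, the matrix $(z^{i-j}\Gamma_{ij}(z^m))$ is analytic in the disc and vanishes at $0$. Its norm is at most $|z|^{1-m}$, hence at most $1$, hence at most $|z|$ by Schwarz's lemma. Take $z=s^{1/m}$, and then let $s\uparrow1$.

(2) For such $y$,
$$\|G(s)y\|^2_{\mu(s)}=\|y\|^2_{\mu(s)}-2(1-s)\langle G'(1)y,G(1)y\rangle_{\mu(s)}+O((1-s)^2).$$
Compare this with (1), divide by $1-s$ and pass to the limit.

(3) Invariance follows from (2.2). If $d_j(\zeta)=0$, then $\zeta^h=1$ whenever $p_{j,h}>0$, so $d_j(s\zeta)=d_j(s)$. Apply (2.2) at $s\zeta$ to a vector in the kernel, discard the other coordinates, divide by $d_1(s)$ and let $s\uparrow1$. □

We now set up the basic estimate. Let $X_n\in H^k$ be any sequence, with inputs $x_n$ and outputs $y_n$. Let $Z$ be a state with input $x^Z$ and output $y^Z$, and let $b_n>0$. Put
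$$V_1=b_1(X_1-Z),\qquad V_{n+1}=b_{n+1}(X_{n+1}-Z)-b_n(WX_n-WZ),$$
$$\xi=\Delta*\big(b(x-x^Z)\big),\qquad\eta=\Delta*\big(b(y-y^Z)\big),\qquad B_j=d_j*b.$$
By (1.4),
$$\xi=\Gamma*\eta+\phi,\qquad\phi=\Phi*V,\qquad\Phi(\zeta)=\Delta(\zeta)\mathsf C(I-\zeta\mathsf A)^{-1}.\tag{2.3}$$
The coefficients of $\Phi$ are summable. We order the pairs $\tau=(n,j)$ lexicographically, write $\eta_\tau=\eta_{j,n}$, and put
$$v=\Gamma*\eta,\qquad E_\tau=\sum_{\tau'\le\tau}(\|\eta_{\tau'}\|^2-\|v_{\tau'}\|^2).$$
Convolution with $\Gamma$ does not increase the $\ell^2$ norm, and $v_\tau$ depends only on the $\eta_{\tau'}$ with $\tau'<\tau$. Hence $\sum_{\tau'\le\tau}\|v_{\tau'}\|^2\le\sum_{\tau'<\tau}\|\eta_{\tau'}\|^2$, that is,
$$\|\eta_\tau\|^2\le E_\tau,\qquad\|v_\tau\|^2\le E_{\tau-1}.\tag{2.4}$$

**Lemma 2.4.** *Let $\Delta$ be a multiplier and let the $S_j$ be nonexpansive. Suppose that $w_n>0$, and that $w_n$ and all $w_nB_{j,n}$ are nonnegative and nonincreasing in $n$. Then, for all $j$ and $N$,*
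$$\sum_{n\le N}w_n\|\eta_{j,n}\|^2\le\sum_{n\le N}w_n\|\xi_{j,n}\|^2,\tag{2.5}$$
$$\|\eta_{j,N}\|\le\sum_{n\le N}(w_n/w_N)^{1/2}\sum_i\|\phi_{i,n}\|.\tag{2.6}$$

*Proof.* Fix $j$, drop it from the notation, and set $w_n=0$ for $n>N$. Put
$$\psi_{st}=\langle x_s-x^Z,x_t-x^Z\rangle-\langle y_s-y^Z,y_t-y^Z\rangle.$$
Nonexpansiveness gives $\psi_{ss}\ge0$ and $2\psi_{st}\le\psi_{ss}+\psi_{tt}$. Let $\Lambda$ be the symmetric matrix of the quadratic form $z\mapsto\sum_nw_n(d*z)_n^2$. For $h\ge1$, (2.1) and the hypotheses give
$$\Lambda_{t-h,t}=a^2\Big(-w_tp_h+\sum_{l\ge1}w_{t+l}p_lp_{l+h}\Big)\le0,$$
$$(\Lambda b)_s=a\Big(w_sB_s-\sum_hp_hw_{s+h}B_{s+h}\Big)\ge0.$$
Therefore $\sum_{s,t}\Lambda_{st}b_sb_t\psi_{st}\ge\sum_sb_s(\Lambda b)_s\psi_{ss}\ge0$, which is (2.5).

Since $E\ge0$, summation by parts and (2.5) give
$$w_\tau E_\tau\le\sum_{\tau'\le\tau}w_{\tau'}(\|\xi_{\tau'}\|^2-\|v_{\tau'}\|^2)\le\sum_{\tau'\le\tau}w_{\tau'}(2\|v_{\tau'}\|\|\phi_{\tau'}\|+\|\phi_{\tau'}\|^2).$$
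Put $s_\tau=\sum_{\tau'\le\tau}w_{\tau'}^{1/2}\|\phi_{\tau'}\|$. If $wE\le s^2$ before $\tau$, then (2.4) gives $w_{\tau'}^{1/2}\|v_{\tau'}\|\le s_{\tau'-1}$ for $\tau'\le\tau$. The last sum is then at most $\sum(s_{\tau'}^2-s_{\tau'-1}^2)=s_\tau^2$. Induction and (2.4) yield (2.6). □

The proof of (2.5) remains valid when $S_j$ takes values in another Hilbert space.

## 3. Main results

We first characterize the admissible schemes for which anchoring works. We then relax the conditions on the weights and the anchor for common fixed point problems.

**Theorem 3.1.** *For an admissible frugal scheme the following are equivalent.*

(a) *For all contractions $S_j$ of a Euclidean space, $W$ has at most one periodic point.*

(b) *For all contractions $S_j$ of a Hilbert space, $W$ has a fixed point to which every orbit converges strongly.*

(c) *For all nonexpansive $S_j$ on a Hilbert space with $F(W)\neq\emptyset$, every orbit satisfies $\limsup_n\|W^nX\|^{1/n}\le1$.*

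(d) *For all nonexpansive $S_j$ on a Hilbert space with $F(W)\ne\emptyset$, all $U,X_1$ and all weights satisfying (1.6), the sequence (1.5) converges strongly to a point $Z^*\in F(W)$.*

(e) *The scheme has a multiplier.*

*If these conditions hold, then $Z^*$ is the unique point of $F(W)$ such that, with $\mu$ as in Lemma 2.3,*
$$\langle K(U-Z^*),x^{Z^*}-x^P\rangle_\mu\ge0\qquad\text{for all }P\in F(W).\tag{3.1}$$
*If they fail, there are nonexpansive $S_j$ on a Euclidean space with $S_j0=0$, and a point $X_1$, such that (1.5) with $U=0$ grows exponentially for every sequence $\alpha_n\to0$ in $[0,1)$.*

*Proof.* Let $q\ge2$, and let $(y_n)_{n\in\mathbf Z}$ be a $q$-periodic sequence of $m$-tuples of vectors in a Euclidean space. Put $x=G*y$ and
$$\kappa_j(h)=\sum_{n\bmod q}\big(\langle x_{j,n},x_{j,n+h}\rangle-\langle y_{j,n},y_{j,n+h}\rangle\big).$$
Consider the system
$$\kappa_j(0)>0,\qquad\kappa_j(0)-\kappa_j(h)>0\qquad(1\le j\le m,\ 1\le h\le q/2).\tag{3.2}$$

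**Step 1.** *If (3.2) has a solution for some $q$, then (a), (c) and (d) fail, and exponential growth occurs as stated.*

Let $\tilde y_{j,n}=(y_{j,n+l})_{l\bmod q}$. For $\rho\ge1$ put
$$Z_n=\sum_{h\ge1}\rho^{-h}\mathsf A^{h-1}\mathsf B\tilde y_{n-h},\qquad\tilde x_n=\mathsf CZ_n+\mathsf D\tilde y_n.$$
Then $\mathsf AZ_n+\mathsf B\tilde y_n=\rho Z_{n+1}$. Compute $\kappa_j$ with $G(\zeta/\rho)$ in place of $G(\zeta)$. For $\rho$ close to $1$, (3.2) persists, and for $s,t\ge0$,
$$\|s\tilde x_{j,l}-t\tilde x_{j,n}\|^2-\|s\tilde y_{j,l}-t\tilde y_{j,n}\|^2=(s-t)^2\kappa_j(0)+2st\big(\kappa_j(0)-\kappa_j(l-n)\big)\ge0.$$

For $\rho=1$, the assignment $0\mapsto0$, $\tilde x_{j,n}\mapsto\tilde y_{j,n}$ strictly decreases distances on a finite set, so it extends to a contraction. Then $W0=0$ and $WZ_n=Z_{n+1}$. Also $Z_n\ne0$, because its input $\tilde x_n$ is nonzero. Thus (a) fails.

For $\rho>1$, extend $t\tilde x_{j,n}\mapsto t\tilde y_{j,n}$ ($t\ge0$) to a nonexpansive mapping. With $U=0$ and $X_1=Z_1$, (1.5) gives $X_n=\rho^{n-1}\prod_{l<n}(1-\alpha_l)Z_n$. This proves the remaining claims.

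**Step 2.** *If (3.2) has no solution for any $q$, then (e) holds.*

For fixed $q$, the vectors formed by the left sides in (3.2) make up a convex cone, since they add under direct sums. This cone misses the open positive orthant. By separation there are $\nu^q_{j,h}\ge0$, with $\sum_j\nu^q_{j,0}=1$ and $\sum_{h\ge1}\nu^q_{j,h}\le\nu^q_{j,0}$, such that always
$$\sum_j\Big(\nu^q_{j,0}\kappa_j(0)-\sum_{1\le h\le q/2}\nu^q_{j,h}\kappa_j(h)\Big)\le0.$$
Along a subsequence $q\to\infty$, each $\nu^q_{j,h}$ has a limit $\nu_{j,h}$. Put $D_j(\omega)=\nu_{j,0}-\sum_{h\ge1}\nu_{j,h}\cos h\omega$.

Apply the inequality to the periodizations of a finitely supported sequence $y$ in $\mathbf R^m$. The correlations of $y$ and of $G*y$ over $\mathbf Z$ decay exponentially, and the periodic correlations approach them uniformly for $0\le h\le q/2$. Passing to the limit and using Parseval's identity, we obtain
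$$\int_0^{2\pi}\sum_jD_j\,\big(|(G\hat y)_j|^2-|\hat y_j|^2\big)\,d\omega\le0.$$
By adding real and imaginary parts, this extends to all trigonometric polynomials $\hat y$ with values in $\mathbf C^m$. Localizing with Fejér kernels gives
$$\sum_jD_j(\omega)|(G(e^{i\omega})y)_j|^2\le\sum_jD_j(\omega)|y_j|^2\qquad(y\in\mathbf C^m).$$
If $D_j\equiv0$ and $D_i\not\equiv0$, this forces $G_{ij}\equiv0$. By irreducibility no $D_j$ vanishes identically, and Lemma 2.2 provides a multiplier.

Steps 1 and 2 show that each of (a), (c), (d) implies (e), and that exponential growth occurs when (e) fails. Clearly (b) implies (a). From now on we assume (e).

**Step 3.** *Conditions (a) and (b) hold.*

Let the $S_j$ have Lipschitz constant $L\in(0,1)$. Fixed points of $W$ correspond, through $P=RSx$, to solutions of $x=G(1)Sx$. By Lemma 2.3(1) there is exactly one. After translating the states, inputs and outputs, we may assume that $P=0$ and $S_j0=0$.

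For an orbit $X_n$, take $Z=0$ and $b=w=1$. Inequality (2.5) for $S_j/L$ gives $\|\eta\|\le L\|\xi\|\le L(\|\eta\|+\|\phi\|)$ in $\ell^2[1,N]$. Since $\phi\in\ell^2$, we get $\eta\in\ell^2$.

Suppose that the orbit is periodic, and write $y_n=\sum_\zeta\zeta^{-n}y^\zeta$, a finite sum over roots of unity. As $\eta_n\to0$, we have $\Delta(\zeta)y^\zeta=0$. Summing over a period, Lemma 2.3(3) gives
$$\sum\|x_n\|_\mu^2\le\sum\|y_n\|_\mu^2\le L^2\sum\|x_n\|_\mu^2.$$
So $y=0$, and then $X=0$. This proves (a).

Now consider any orbit. By Lemma 2.2 there is $\ell\ge1$ such that all $(1-\zeta^\ell)/d_j$ are bounded in the disc. Hence $y_{n+\ell}-y_n\to0$, and so $X_{n+\ell}-X_n\to0$. Suppose that $\|X_n\|\ge\varepsilon>0$ along a subsequence. Divide $X_n,\dots,X_{n+\ell}$ and their inputs and outputs by $\|X_n\|$. This gives a fixed number of bounded vectors. Embed their span isometrically in a fixed Euclidean space and pass to a limit. By Kirszbraun's theorem the limit is a nonzero periodic orbit for contractions fixing $0$, contrary to (a). This proves (b).

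In the remaining steps the $S_j$ are nonexpansive and $P\in F(W)$.

**Step 4.** *For $0<t\le1/2$ the equation $Z_t=tU+(1-t)WZ_t$ has a unique solution, $\|Z_t-P\|\le c\|U-P\|$, and $Z_t$ converges strongly as $t\to0$ to the unique solution of (3.1).*

We follow the outline of Browder's argument [3]. With $s=1-t$, the equation is equivalent to
$$x=G(s)Sx+t\,\mathsf C(I-s\mathsf A)^{-1}U.$$
The right side is a contraction in $x$ with constant $s^{1/m}$ for $\|\cdot\|_{\mu(s)}$. These norms are uniformly equivalent, and $t/(1-s^{1/m})\le m$. So $Z_t$ exists, is unique, and is Lipschitz in $U$ uniformly in $t$. Since $Z_t=P$ when $U=P$, the bound follows.

Let $x^t,y^t$ be the input and output of $Z_t$, and let $\epsilon=t/(1-t)$. Then
$$x^t=G(1)y^t+\epsilon K(U-Z_t),\qquad Z_t=Ry^t+O(t).$$
Because $\|G(1)(y^t-y^P)\|_\mu\le\|x^t-x^P\|_\mu$, we get
$$\langle K(U-Z_t),x^t-x^P\rangle_\mu\ge0.\tag{3.3}$$
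Let $y^t\rightharpoonup y^*$ along a sequence $t\to0$. Put $x^*=G(1)y^*$ and $e^t=y^t-y^*$. Then
$$\|e^t\|_\mu^2+\|y^*-Sx^*\|_\mu^2+o(1)=\|y^t-Sx^*\|_\mu^2\le\|x^t-x^*\|_\mu^2\le\|e^t\|_\mu^2+o(1).$$
Thus $y^*=Sx^*$ and $Z^*=Ry^*\in F(W)$. The middle inequality holds coordinate by coordinate, so $\|(G(1)e^t)_j\|-\|e^t_j\|\to0$ for every $j$.

Taking $P=Z^*$ in (3.3) gives $\limsup\langle G'(1)e^t,G(1)e^t\rangle_\mu\le0$. By Lemma 2.3(2), every limit of the Gram matrices of $(e^t_1,\dots,e^t_m)$ is zero. Hence $Z_t\to Z^*$ along the sequence, and (3.3) yields (3.1).

Finally, the difference $e$ of the outputs of two fixed points satisfies the hypothesis of Lemma 2.3(2), by nonexpansiveness and Lemma 2.3(1). If both points solve (3.1), adding the two inequalities gives $\langle G'(1)e,G(1)e\rangle_\mu\le0$, so $e=0$. Thus the whole path converges.

**Step 5.** *We choose the weights in Lemma 2.4 and prove (c).*

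Let $0\le\alpha_n\le1/2$. Put $\epsilon_n=\alpha_n/(1-\alpha_n)$, $b_1=1$ and $b_{n+1}=(1+\epsilon_n)b_n$. Assume either that $\alpha_n$ is constant, or that it is positive and, for some $0<\delta\le1/16$,
$$|\log(\epsilon_n/\epsilon_l)|\le\delta\log(b_n/b_l)\qquad(1\le l\le n).\tag{3.4}$$
Write $a_j,p_{j,h}$ for the parameters of $d_j$, and put $p_{j,\infty}=1-\sum_hp_{j,h}$. Then
$$B_{j,n}=a_j\sum_{1\le h\le\infty}p_{j,h}(b_n-b_{n-h})\ge0,\tag{3.5}$$
where $b_l=0$ for $-\infty\le l\le0$. For $1\le l<n$ we have
$$(b_{n+1}-b_{l+1})-(b_n-b_l)=\epsilon_n(b_n-b_l)+(\epsilon_n-\epsilon_l)b_l\le\tfrac32\epsilon_n(b_n-b_l).$$
Indeed, under (3.4), $1-\epsilon_l/\epsilon_n\le\log(\epsilon_n/\epsilon_l)\le\delta(b_n/b_l-1)$. The same upper bound is immediate for $l\le0$. Hence $B_{j,n+1}\le(1+\epsilon_n)^{3/2}B_{j,n}$, and Lemma 2.4 applies with $w_n=b_n^{-3/2}$.

For the sequence (1.5) and $Z=Z_t$, where $Z_0$ means $P$, a direct calculation gives
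$$V_1=X_1-Z_t,\qquad V_{n+1}=\Big(\epsilon_n-\frac t{1-t}\Big)b_n(U-Z_t).\tag{3.6}$$
If $\alpha_n\equiv t$, only $V_1$ remains, and (2.6) gives $\|\eta_n\|\le cb_n^{3/4}\|V_1\|$. The coefficients of $1/d_j$ are bounded and the powers of $\mathsf A$ are summable. Therefore
$$\|X_n-Z_t\|\le cn(1-t)^{(n-1)/4}\|X_1-Z_t\|,\tag{3.7}$$
with $c$ depending only on the scheme. The case $t=0$ proves (c).

**Step 6.** *Condition (d) holds.*

Fix $0<\delta\le1/16$. By (1.6), $\log(\epsilon_{n+1}/\epsilon_n)=o(\epsilon_n)$. After discarding finitely many terms we may assume $\alpha_n\le1/2$ and (3.4). Then $b_n\to\infty$, because $\epsilon_n\to0$. In this step $c$ does not depend on $\delta$ or on the number of discarded terms.

Fix $N$ and take $Z=Z_{\alpha_N}$. Put $\sigma_l=\log(b_N/b_l)$ for $1\le l\le N$. From (3.4) and $\epsilon_l\le2\log(1+\epsilon_l)$ we get
$$|\epsilon_l-\epsilon_N|\le\delta\sigma_le^{\delta\sigma_l}\epsilon_N,\qquad|\epsilon_{l+1}-\epsilon_l|\le\delta\epsilon_l^2,\qquad\epsilon_N(N-l)\le2\sigma_le^{\delta\sigma_l}.\tag{3.8}$$
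Let $\pi_j=a_j\sum_{h\le\infty}p_{j,h}\min(1,h\epsilon_N)$. This number lies between $d_j(e^{-\epsilon_N})$ and $2d_j(e^{-\epsilon_N})$, so $\pi_i\le c\pi_j$ by Lemma 2.3. The last inequality in (3.8) implies $\min(1,h\epsilon_N)\le6(1-b_{N-h}/b_N)$. By (3.5),
$$b_N\pi_j\le6B_{j,N}.\tag{3.9}$$

Now write $\Phi=\frac{\Delta}{1-\zeta}\cdot\mathsf C(I-\zeta\mathsf A)^{-1}\cdot(1-\zeta)$. The coefficients of $d_i/(1-\zeta)$ are nonnegative, and the first $M$ of them have sum
$$a_i\sum_{h\le\infty}p_{i,h}\min(h,M)\le(M+1/\epsilon_N)\pi_i.$$
Put $\chi_l=e^{3\sigma_l/4}(1+\epsilon_N(N-l))$. Both factors decrease with $l$, and $\sum\|\mathsf C\mathsf A^h\|<\infty$. So (2.6) and (3.9) give
$$\frac{\|\eta_{j,N}\|}{B_{j,N}}\le\frac c{\epsilon_Nb_N}\sum_{l\le N}\chi_l\|V_l-V_{l-1}\|.\tag{3.10}$$
The terms $l=1,2$ contribute $o(1)$ as $N\to\infty$, since
$$\chi_1/(\epsilon_Nb_N)\le(1+2\sigma_1)e^{-\sigma_1/8}/\epsilon_1.$$
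For $1\le l\le N-2$, (3.4), (3.6) and (3.8) give
$$\|V_{l+2}-V_{l+1}\|\le c\big(|\epsilon_{l+1}-\epsilon_l|b_{l+1}+|\epsilon_l-\epsilon_N|\epsilon_lb_l\big)\le c\delta\epsilon_N\epsilon_lb_l(2+\sigma_l)e^{\delta\sigma_l}.$$
The other terms of (3.10) therefore contribute at most
$$c\delta\sum_{l<N}\epsilon_l(2+\sigma_l)(1+2\sigma_l)e^{-\sigma_l/8}\le c\delta\sum_{l<N}(\sigma_l-\sigma_{l+1})e^{-\sigma_l/16}\le c\delta.$$

Put $\eta_j^*=d_j*(b(y_j-y_j^*))$. Then $\eta^*_{j,N}=\eta_{j,N}+B_{j,N}(y_j^{\alpha_N}-y_j^*)$, so Step 4 gives
$$\limsup_N\|\eta^*_{j,N}\|/B_{j,N}\le c\delta.$$
Convolve with $1/d_j$, whose coefficients are nonnegative and bounded. Since $(1/d_j)*B_j=b$ and $b_n\to\infty$, we obtain $\limsup\|y_n-y^*\|\le c\delta$. Finally,
$$X_{n+1}-Z^*=(1-\alpha_n)\big(\mathsf A(X_n-Z^*)+\mathsf B(y_n-y^*)\big)+\alpha_n(U-Z^*),$$
and $\mathsf A$ has spectral radius less than $1$. Thus $\limsup\|X_n-Z^*\|\le c\delta$. As $\delta$ is arbitrarily small, (d) follows. □

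Irreducibility cannot be omitted. The scheme $W(a,b)=(S_1a,\,a+S_2b)$ satisfies (b), but (1.5) is unbounded for $S_1=S_2=I$ on $\mathbf R$ and $X_1=U=(1,0)$.

Call a scheme **consistent** if it is affine and, for $S_1=\dots=S_m=I$ on $\mathbf R$, every orbit converges to a multiple of $\mathbf1$.

**Theorem 3.2.** *Let an admissible consistent scheme satisfy the conditions of Theorem 3.1. Let $S_1,\dots,S_m:H\to H$ be averaged with $\Omega=\bigcap F(S_j)\ne\emptyset$. Let $f$ be a contraction of $H$, and let $\alpha_n\in[0,1]$ satisfy (1.3). Define*
$$X_{n+1}=\alpha_nf(z_n)\mathbf1+(1-\alpha_n)WX_n,$$
*where $z_n$ is the first coordinate of $X_n$. Then $X_n\to z\mathbf1$ strongly, where $z=P_\Omega f(z)$.*

*Proof.* **Step 1.** *We reduce to the case where $d_j(1)>0$ for all $j$.*

Let $\mathsf A_0$ be the matrix of $W$ when all $S_j=I$. With $g=x-y$, (1.4) becomes
$$y=(I-\mathsf D)^{-1}(\mathsf CX-g),\qquad WX=\mathsf A_0X-\mathsf B(I-\mathsf D)^{-1}g.\tag{3.11}$$
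By consistency, $\mathsf A_0^n$ converges geometrically to a projection onto $\mathbf R\mathbf1$, and $(I-\mathsf D)^{-1}\mathsf C\mathbf1=\mathbf1$. The transfer function from $g$ to $-y$ therefore has the form
$$Q(\zeta):=(I-G(\zeta))^{-1}=\frac{\mathbf1\pi^T}{1-\zeta}+Q_0(\zeta),$$
where $\pi\in\mathbf R^m$ and $Q_0$ is analytic near the closed disc.

Let $\zeta\to1$ in $Q(I-G)=I$. We find that $\pi^TG(1)=\pi^T$, and that $G(1)y=y$ implies $y=(\pi^TG'(1)y)\mathbf1$. So $\pi\ne0$, and the left and right eigenspaces of $G(1)$ for the eigenvalue $1$ are lines. Since $G(1)$ fixes $\mathbf1$ and has $\mu$-norm at most $1$, its $\mu$-adjoint fixes $\mathbf1$. This says that $\mu^TG(1)=\mu^T$, so $\pi$ is a multiple of $\mu$.

For $D\in\mathbf R^m$ and $0<\omega\le\pi$ (here the number $\pi$), define a Hermitian matrix $\Psi(D,\omega)$ by
$$g^*\Psi(D,\omega)g=\sum_jD_j(|y_j|^2-|x_j|^2),\qquad y=-Q(e^{i\omega})g,\quad x=y+g=G(e^{i\omega})y.$$
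Then
$$\Psi(D,\omega)=\tfrac i2\cot\tfrac\omega2\,(D\pi^T-\pi D^T)+\Psi_0(D,\omega),$$
where $\Psi_0$ is linear in $D$ and continuous up to $\omega=0$. For $D_j(\omega)=|d_j(e^{i\omega})|^2$, (2.2) says that $\Psi(D(\omega),\omega)\succeq0$.

For small $\omega>0$, write $D(\omega)$ as a positive multiple of $\mu+\omega a(\omega)$, with $a(\omega)\perp\mu$. The vector $\mu+\omega a(\omega)$ is nonnegative and has a fixed inner product with $\mu$, so it is bounded. The matrix $i(a\pi^T-\pi a^T)$ has the eigenvalue $-\|a\|\|\pi\|$ when $a\perp\pi$. It follows that $a(\omega)$ is bounded. For a cluster value $a$ as $\omega\downarrow0$,
$$\Psi_*:=i(a\pi^T-\pi a^T)+\Psi_0(\mu,0)\succeq0.$$
Adding a multiple of $\mu$ to $a$ does not change $\Psi_*$, so we may assume $a\ge0$. With $\ell$ as in Step 3 above, put
$$D^0(\omega)=\mu+(2/\ell)|\sin(\ell\omega/2)|\,a.$$
The nonconstant Fourier coefficients of $|\sin|$ are nonpositive, so $D_j^0\in\mathcal D$. Moreover $\Psi(D^0(\omega),\omega)\to\Psi_*$ as $\omega\downarrow0$.

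Choose $\theta<1$ such that $S_j=(1-\theta)I+\theta S_j'$ with every $S'_j$ still averaged. Put $\Psi_\theta(D,\omega)=\Psi(D,\omega)+\frac{1-\theta}\theta\operatorname{diag}D$. We claim that for large $M$ and all $\omega$ in the above range,
$$\Psi_\theta(D^0(\omega)+MD(\omega),\omega)\succeq0.\tag{3.12}$$
On some interval $(0,\omega_0]$ this holds for all $M\ge0$. For $\omega\ge\omega_0$ and $\|g\|=1$, the number $g^*\Psi_\theta(D(\omega),\omega)g$ is nonnegative, and it vanishes only if $g\in\ker\Delta(e^{i\omega})$. In that case $e^{i\ell\omega}=1$, so $D^0(\omega)=\mu$. By Lemma 2.3(3), $y$ also lies in this kernel and $g^*\Psi_\theta(\mu,\omega)g>0$. Compactness now gives (3.12).

Regard $W$ as a frugal scheme in the mappings $S_j'$. It is consistent. Its first matrix has spectral radius less than $1$, by (b) applied to $S_j=(1-\theta)I$. Its transfer function at $1$ is $\theta(I-(1-\theta)G(1))^{-1}G(1)$, which has the same invariant subspaces as $G(1)$. So the new scheme is admissible. For $y=(1-\theta)x+\theta y'$ we have
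$$\theta(|y'|^2-|x|^2)=|y|^2-|x|^2+\tfrac{1-\theta}\theta|x-y|^2.$$
Hence (3.12) and Lemma 2.2 give the new scheme a multiplier which does not vanish at $1$.

**Step 2.** *We prove convergence when all $d_j(1)>0$.*

Now $\Delta^{-1}$ has summable coefficients. Translate so that $z=0$. Fix $L\ge2$ and consider an interval of indices on which $\sum\alpha_n\le L+2$. Relabel it as $[1,N]$, and put
$$\varrho=1+\|X_1\|,\qquad M=\max_{n\le N}\|X_n\|.$$
Constants $c$ do not depend on $L$, while constants $c_L$ may. The symbol $o(1)$ refers to the start of the interval tending to infinity with $L$ fixed.

Use (2.3) with $Z=0$ and $b=w=1$, so that $V_{n+1}=\alpha_n(f(z_n)\mathbf1-WX_n)$. By (2.6),
$$\|X_n\|\le c\Big(\|X_1\|+\sum_{l<n}\alpha_l(1+\|X_l\|)\Big).$$
Gronwall's inequality gives $M\le c_L\varrho$. Applying (2.5) to $x\mapsto(S_jx,\sqrt\kappa(x-S_jx))$, we get
$$E_\tau+\kappa\sum_{\tau'\le\tau}\|(\Delta*g)_{\tau'}\|^2\le\sum_{\tau'\le\tau}(\|\xi_{\tau'}\|^2-\|v_{\tau'}\|^2)\le2\sum_{\tau'\le\tau}\langle\xi_{\tau'},\phi_{\tau'}\rangle.\tag{3.13}$$
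In particular $\sum\|g_n\|^2\le c_L\varrho^2$. Put $q_n=\|g_n\|+\|X_n-z_n\mathbf1\|$. The matrix $\mathsf A_0$ has spectral radius less than $1$ modulo $\mathbf R\mathbf1$, so (3.11) gives
$$\sum_{n\le N}q_n^2\le c_L\varrho^2.\tag{3.14}$$
The vectors $x_n-z_n\mathbf1$, $WX_n-z_n\mathbf1$ and $z_n-S_jz_n$ have norm at most $cq_n$. Also $\|z_{n+1}-z_n\|\le cq_n+\|V_{n+1}\|$.

Next we estimate $\sum_{l\le n}\langle\xi_l,\phi_l\rangle$ for $n\le N$. The contribution of $V_1$ is at most $cM\|X_1\|$. With $\Delta_h,\Phi_h$ denoting Taylor coefficients, the rest is
$$\sum_{h,h'\ge0}\ \sum_{1\le l<n-h'}\langle\Delta_hx_{l+1+h'-h},\Phi_{h'}V_{l+1}\rangle.$$
The inner sum is bounded by $c_L\varrho^2\|\Delta_h\|\|\Phi_{h'}\|$. For fixed $h,h'$, it differs by $o(1)\varrho^2$ from
$$\langle\Delta_h\mathbf1,\Phi_{h'}\mathbf1\rangle\sum_{l\le n}\alpha_l\langle f(z_l)-z_l,z_l\rangle,$$
by (3.14), the Cauchy–Schwarz inequality and $\sum\alpha_l^2=o(1)$. Dominated convergence gives
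$$\sum_{l\le n}\langle\xi_l,\phi_l\rangle\le cM\|X_1\|+\gamma\sum_{l\le n}\alpha_l\langle f(z_l)-z_l,z_l\rangle+o(1)\varrho^2.\tag{3.15}$$
Here $\gamma=\langle\Delta(1)\mathbf1,\Delta(1)G'(1)\mathbf1\rangle$, which is positive by Lemma 2.3(2).

Let $a_f<1$ be the Lipschitz constant of $f$. For each $\varepsilon>0$ there is $c_\varepsilon$ such that
$$\langle f(x)-x,x\rangle\le-\tfrac12(1-a_f)\|x\|^2+\varepsilon+c_\varepsilon\max_j\|x-S_jx\|\qquad(x\in H).$$
Otherwise there would be a bounded sequence with vanishing residuals and $\langle f(0),x\rangle\ge\varepsilon$. A weak cluster point would lie in $\Omega$, contradicting $P_\Omega f(0)=0$.

Insert this in (3.15), and use (2.4), (3.13) and (3.14). Ending the sum in (3.13) at $(n,j)$ instead of $(n,m)$ changes its right side by at most $cM\|\phi_n\|\le cM\|X_1\|+o(1)\varrho^2$. Since $\varepsilon$ is arbitrary, we obtain
$$\max_{n\le N}\|\eta_n\|^2+\sum_{n\le N}\alpha_n\|X_n\|^2\le cM\|X_1\|+o(1)\varrho^2.$$
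Also $M\le c(\|X_1\|+\max\|\eta_n\|)+o(1)\varrho$. Hence there is $c_0\ge1$, independent of $L$, such that on all sufficiently late intervals
$$M^2+\sum_{n\le N}\alpha_n\|X_n\|^2\le c_0\|X_1\|^2+o(1).\tag{3.16}$$

Take $L=2c_0^2$. Cover the indices by successive intervals, each starting where the previous one ends, with $L\le\sum\alpha_n\le L+2$. By (3.16), each interval contains an $n$ with $\|X_n\|^2\le c_0\|X_1\|^2/L+o(1)$. Applying (3.16) to $[n,N]$ gives $\|X_N\|^2\le\frac12\|X_1\|^2+o(1)$. So the iterates at the endpoints tend to $0$, and by (3.16) so do all the others. □

The one-point scheme $W=S_1$, with $S_1=\beta I+(1-\beta)SP_C(I-\lambda A)T_r$ and $0<\beta<1$, gives the theorem of [17] for constant $\lambda_n$, $r_n$ and $\beta_n/\gamma_n$.

## 4. Applications

For an affine frugal method of finding common fixed points, convergence in finite dimensions implies all our hypotheses.

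**Theorem 4.1.** *Consider an affine frugal scheme. Suppose that, for all nonexpansive $S_j$ on a Euclidean space with a common fixed point, every orbit converges to $p\mathbf1$ for some common fixed point $p$. Let $S_1,\dots,S_m$ be nonexpansive on any Hilbert space, with $\Omega=\bigcap F(S_j)\ne\emptyset$. Then (1.5), with $U=u\mathbf1$ and weights satisfying (1.6), converges strongly to $(P_\Omega u)\mathbf1$. If the $S_j$ are averaged, the conclusion of Theorem 3.2 also holds.*

*Proof.* The choice $S_j=0$ shows that $\mathsf A^n\to0$, and the choice $S_j=I$ shows consistency.

Suppose that $G_{ij}(1)=0$ for all $i\in J$, $j\notin J$, where $J$ is nonempty and proper. On $\mathbf R$, take $S_j=I$ for $j\in J$ and $S_j=0$ otherwise. The indicator vector $y$ of $J$ satisfies $y=SG(1)y$. So $Ry$ is a nonzero fixed point of $W$, although $0$ is the only common fixed point. This contradiction proves admissibility. The hypothesis also excludes the last alternative of Theorem 3.1, so (d) holds.

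Let $P\in F(W)$. Let $H_0$ be the span of a point of $\Omega$ and of the coordinates of $P$, $x^P$ and $y^P$. The hypothesis for the mappings $P_{H_0}S_j$ on $H_0$ shows that $P=p\mathbf1$ and $x^P=y^P=p\mathbf1$. Thus $F(W)=\{p\mathbf1:p\in\Omega\}$. For $Z^*=z\mathbf1$, (3.1) now reads
$$\langle G'(1)\mathbf1,\mathbf1\rangle_\mu\,\langle u-z,z-p\rangle\ge0\qquad(p\in\Omega).$$
The first factor is positive by Lemma 2.3(2), so $z=P_\Omega u$. □

Next we add to (1.2) an inertial term that does not tend to zero.

**Theorem 4.2.** *Let $F$ be as in Lemma 2.1, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $S:C\to H$ be nonexpansive, with $\Omega=F(S)\cap VI(C,A)\cap EP(F)\ne\emptyset$. Let $f$ be a contraction of $H$, and let $r>0$, $0<\lambda<2\alpha$, $0\le\beta<1$ and $\theta\ge0$. For $x_1,v_1\in H$ define*
$$\begin{cases}u_n=T_rx_n,\qquad w_n=P_C(u_n+\theta(u_n-v_n)),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big[\beta x_n+(1-\beta)SP_C(w_n-\lambda Aw_n)\big],\\ v_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)u_n.\end{cases}$$
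*If $\theta\le\beta/(1-\beta)$, then $x_n$ and $u_n$ converge strongly to $z=P_\Omega f(z)$ in each of the following cases:*

(1) *$f$ is constant and (1.6) holds;*

(2) *$S$ is averaged, $\alpha_n\in[0,1]$ and (1.3) holds.*

*If $\theta>\beta/(1-\beta)$, the assertion in case (1) fails for some data on $\mathbf R$.*

*Proof.* Put $S_1=T_r$ and $S_2=SP_C(I-\lambda A)P_C$. The underlying scheme is
$$W(x,v)=\big(\beta x+(1-\beta)S_2((1+\theta)S_1x-\theta v),\ S_1x\big).\tag{4.1}$$
It is affine, with $\mathsf A=\operatorname{diag}(\beta,0)$. With $\theta_0=\beta/(1-\beta)$, we have
$$G_{11}=G_{22}=0,\qquad G_{21}=1+\theta-\theta\zeta,\qquad G_{12}=\zeta/(1+\theta_0-\theta_0\zeta).$$
So the scheme is admissible. On the circle, $|1+\theta-\theta\zeta|^2=1+\theta(1+\theta)|1-\zeta|^2$. Hence $d_1=1+\theta-\theta\zeta$, $d_2=1$ is a multiplier when $\theta\le\theta_0$. The scheme is then also consistent, since $\mathsf A_0$ has the eigenvalues $1$ and $\theta(1-\beta)<1$.

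A fixed point of $W$ satisfies $v=T_rx$ and $x=S_2v$. For $p\in\Omega$ this gives
$$\|x-p\|\le\|P_C(I-\lambda A)v-p\|\le\|v-p\|\le\|x-p\|.$$
Averagedness forces $v=x=P_C(I-\lambda A)x$, and then $x\in\Omega$. Case (1) now follows from Theorem 3.1, the limit being identified as in Theorem 4.1. Case (2) follows from Theorem 3.2.

If $\theta>\theta_0$, take $C=H=\mathbf R$, $S=-I$, and let $A$, $F$, $f$ vanish. Then $W$ is linear, and its characteristic polynomial has the value $2(\beta-(1-\beta)\theta)<0$ at $-1$. So $W$ has an eigenvalue below $-1$, and the iteration diverges from an eigenvector. □

**Remark 4.3.** The mapping (4.1) need not be nonexpansive in any norm. Take $H=\mathbf R$, $\beta=1/2$, $\theta=1$, $S_1x=\max(x,0)$ and $S_2x=|x|$. On two open sets, $W$ has the Jacobians
$$\begin{pmatrix}3/2&-1/2\\1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/2&1/2\\0&0\end{pmatrix}.$$
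Their product has the eigenvalue $5/4$.

**Remark 4.4.** Let an admissible scheme satisfy the conditions of Theorem 3.1, with nonexpansive data and $F(W)\ne\emptyset$. For large $n$, take $X_1=U$ and the constant weight $t=8\log n/(n-1)$. Step 4 and (3.7) give
$$\|X_n-WX_n\|\le c\,\frac{\log n}n\operatorname{dist}(U,F(W)),$$
with $c$ depending only on the scheme. For a single nonexpansive mapping, no deterministic method has a worst-case residual of smaller order than $1/n$ [15].

**Remark 4.5.** Wittmann's weights $\alpha_n=1/(n+1)$ [22] cannot be admitted in Theorem 3.1. Storing the last three outputs realizes an admissible scheme with
$$G(\zeta)=\zeta\begin{pmatrix}(1-\zeta)/2&(1+\zeta)^2/4\\1&(1-\zeta)/2\end{pmatrix}.$$
For $d_1=1-\zeta$ and $d_2=(1-\zeta^2)/2$, the matrix $\Gamma$ is normal with eigenvalues $\zeta$ and $-\zeta^2$, so (e) holds. For $S_1=S_2=-I$ on $\mathbf R$, there is an orbit with outputs $y_n=(-1)^n(3,2n)$. If $X_1=U$ lies on this orbit and $\alpha_n=1/(n+1)$, then (1.5) produces its Cesàro means, which do not converge. We do not know whether the weights $a/(n+a)$ with $a>1$ can always be admitted.

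**Remark 4.6.** Frugality cannot be omitted from Theorem 4.1. Put $J_i=(I+S_i)/2$ and $g=I-S_2$. Define $W(a,b)=(a',b')$ by
$$x=a-8g(b),\qquad b'=J_2J_1x,\qquad a'=b'+8g(b').$$
After one step this is the iteration $b\mapsto J_2J_1b$. So whenever $S_1,S_2$ have a common fixed point, $g(b_n)\to0$ and both coordinates converge weakly to such a point.

Now let $S_1$ be the right shift on $\ell^2$ and $S_2$ the projection onto the unit ball. Let $e_n$ be the normalization of $J_1^n(1,0,0,\dots)$. Then $e_n\rightharpoonup0$ and $J_1e_n=\rho_ne_{n+1}$, with $\rho_n^2=(2n+1)/(2n+2)$. Run (1.5) with $U=0$, $\alpha_n=1/(2\sqrt n)$ and $X_1=(5e_1,0)$.

We claim that $x_n=t_ne_n$ with $t_n\ge1+8\alpha_n$. This holds for $n=1$. Suppose that it holds for $n$. Since $1-\rho_n\le\min(\alpha_n,1/4)$, we have $J_2J_1x_n=se_{n+1}$ with $s\ge1+2\alpha_n$, and so $(1-\alpha_n)s\ge1$. It follows that
$$b_{n+1}=(1-\alpha_n)se_{n+1},\qquad x_{n+1}=\big((1-\alpha_n)s+8\alpha_n\big)e_{n+1}.$$
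This proves the claim. It also shows that $b_n$ is a multiple of $e_n$ of norm at least $1$ for $n\ge2$. Hence the anchored sequence does not converge strongly.

## References

1. A. Åkerman, E. Chenchene, P. Giselsson, E. Naldi, *Splitting the forward-backward algorithm: a full characterization*, arXiv:2504.10999.
2. H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
3. F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967) 82-90.
4. P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005) 117-136.
5. P.L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.
6. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
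7. B. Goujaud, A. Dieuleveut, A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, arXiv:2303.10503.
8. B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.
9. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967) 957-961.
10. H. Iiduka, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings*, Nonlinear Anal. **61** (2005) 341-350.
11. A. Kharitenko, C.W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.
12. L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016) 57-95.
13. P.-L. Lions, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A-B **284** (1977) A1357-A1359.
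14. A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000) 46-55.
15. J. Park, E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, arXiv:2201.11413.
16. E.K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program. **182** (2020) 233-273.
17. M. Shang, Y. Su, *An iterative method for equilibrium problems, variational inequality problems and fixed point problems*, J. Appl. Math. & Informatics **27** (2009) 161-173.
18. T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. **135** (2007) 99-106.
19. S. Takahashi, W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl. **331** (2007) 506-515.
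20. W. Takahashi, M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003) 417-428.
21. M. Upadhyaya, S. Banert, A.B. Taylor, P. Giselsson, *Automated tight Lyapunov analysis for first-order methods*, arXiv:2302.06713.
22. R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992) 486-491.
23. G. Zames, P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968) 89-108.
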